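\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cov}{c_{\mathrm{cov}}}

\begin{document}

\title{Seed, but how much? The overseeding threshold of $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Awasthi, Bandeira, Charikar, Krishnaswamy, Villar and Ward showed that $k$-means++ can fail to recover $k$ well separated unit balls even if it draws $ck$ seeds, for any constant $c$, and prunes them to $k$. We ask how large $c$ has to be. For balls in $\RR^m$ at center separation $4\le\Delta\le\sqrt{\log k}$, the answer is $(\log k/\Delta^2)^{m/(m+2)}$, up to absolute constants. At every separation $\Delta>2$ we find the sharp threshold, with its leading constant, for every ball to receive a seed, both for fixed $m$ and for $m\gg\log k$. The constant comes from a scaling limit of $k$-means++, which we construct and prove unique. This limit also shows that, on every compactly supported density, the approximation ratio of $k$-means++ converges as the number of centers grows. Its limit depends only on the dimension: it is about $1.68$ on the line and tends to $1$ as $m\to\infty$.
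\end{abstract}

\maketitle

\section{Introduction}

Iterative clustering methods rarely recover from a start that leaves part of the data short of centers. The usual precaution is to start with too many centers and discard the surplus. If the goal is a good objective value, a constant factor of surplus is enough. If the goal is to recover every cluster, it is not. This was shown by Awasthi et al.~\cite{ABC}, on inputs where convex relaxations recover the clusters exactly.

That result leaves open whether the heuristic misses narrowly or badly. Our goal is to determine \emph{how much overseeding exact recovery requires}. The coupon collector problem suggests a factor $\log k$. The true factor is a smaller power of $\log k$, with an exponent set by the dimension.

\subsection{Overseeded $k$-means++}
Let $B_1,\dots,B_k\subset\RR^m$ be unit balls whose centers $c_1,\dots,c_k$ are at pairwise distance at least $\Delta>2$. Let $\mu_i$ be the uniform probability measure on $B_i$, and draw $n$ independent points from each $\mu_i$. For $c\geq1$, we study the algorithm analyzed in \cite{ABC}, a version of one due to Ostrovsky et al.~\cite{ORSS}.
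\begin{enumerate}
\item \emph{Seed.} Draw $\lceil ck\rceil$ data points. The first is uniform. Given the set $S$ drawn so far, the next is $x$ with probability proportional to $d(x,S)^2$.
\item \emph{Prune.} While $|S|>k$, delete a seed whose removal least increases $\sum_x d(x,S)^2$.
\item \emph{Iterate.} Run Lloyd's algorithm from $S$. A center with an empty cluster stays in place.
\end{enumerate}
The \emph{initialization is correct} if step 2 leaves one seed in each ball. The algorithm \emph{succeeds} if step 3 returns the planted partition. We write $k\cov$ for the number of seeds that must be drawn until every ball has one.

A statement holds \emph{with high probability} if its probability tends to $1$ when first $n\to\infty$ and then $k\to\infty$. Unless we say otherwise, $m$, $\Delta$, $c$ and the centers may depend on $k$.

\subsection{Prior work}
Arthur and Vassilvitskii \cite{AV} proved that $k$-means++ has expected approximation ratio $O(\log k)$. This order is tight even in the plane \cite{BJA}, and the exact worst-case ratio was recently determined by Reddy \cite{Red}. Constant overseeding gives a constant ratio \cite{ADK,Wei,MRS}, but a constant ratio allows clusters to be missed. For Gaussian mixtures, Dasgupta and Schulman \cite{DS} reach every component by drawing on the order of $k\log k$ uniform seeds and then pruning.

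The closest work is the lower bound of \cite{ABC}. It takes $k$ exponential in $c\Delta^2$, which amounts to $c\gtrsim\log k/\Delta^2$, and it assumes that the dimension far exceeds the number of seeds. The recovery guarantees for convex relaxations in \cite{ABC} have since been sharpened \cite{IMPV,LLLSW} and, for $k$-median, corrected \cite{DM}. We know of no corresponding progress on overseeding.

On a fixed density, the bounds of \cite{ADK,Wei,MRS} imply that $k$-means++ attains the optimal order of quantization error, as greedy quantizers do \cite{LP}. We are not aware of an earlier proof that its normalized error converges.

Three of our tools are borrowed. A continuous-time version of $k$-means++ appears in \cite{MRS}. Counting chains of Poisson points is standard in random sequential adsorption \cite{Pen}. On the line, our limit is an interval splitting process of the kind studied by Brennan and Durrett \cite{BD}, and we use the usual moment recursion for such processes.

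\subsection{Our contribution}
Throughout, $\theta=m/(m+2)$ and $\omega_m$ is the volume of the unit ball. Our negative results for the full algorithm use a simplified form of the example in \cite{ABC}.

\begin{definition}
In the \emph{paired configuration}, the balls form $k/2$ pairs. The two centers of a pair are at distance $\Delta$, and the convex hulls of different pairs are at distance at least $k\Delta$.
\end{definition}

\begin{theorem}\label{thm:order}
\textup{(a)} Let $L=\max\{1,2\log k/(\Delta-2)^2\}$. For any $n$ points in each ball, random or not, $\cov\le20L^{\theta}$ with probability at least $1-3/k$.

\textup{(b)} On the paired configuration, the algorithm fails with high probability if $1\le c\le\frac1{10}(\log k/\Delta^2)^{\theta}$.
\end{theorem}

A correct initialization requires a seed in every ball. Lemma~\ref{lem:prune} shows that a seed in every ball is also enough, both for a correct initialization and for success. The lemma applies whenever $\Delta\ge4$, and at any fixed $\Delta>2$ in high enough dimension. So for $4\le\Delta\le\sqrt{\log k}$, Theorem~\ref{thm:order} determines the worst-case overseeding factor up to absolute constants, in all dimensions at once.

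The next theorem gives the leading constant for an arbitrary arrangement of the balls. Let $d_i=\min_{j\ne i}\|c_i-c_j\|$.

\begin{theorem}\label{thm:sharp}
Fix $\delta>0$ and let $\Delta\ge2+\delta$. With $\lambda_i$ as below, define $t_*$ by $\sum_ie^{-\lambda_it_*}=1$, and assume that $t_*\to\infty$.
\begin{enumerate}
\item[(a)] Let $m$ be fixed and $\lambda_i=\int d(x,\bigcup_{j\ne i}B_j)^2\,d\mu_i(x)$. With high probability
\[\cov=(K_m+o(1))\,t_*^{\theta},\]
where $K_m$ depends only on $m$.
\item[(b)] Let $\log k=o(m)$ and $\lambda_i=2+d_i^2$. With high probability $\cov=(2+o(1))\,t_*$.
\end{enumerate}
\end{theorem}

For example, for $k$ intervals with centers spaced $\Delta$ apart on the line, the threshold is
\[K_1\Big(\frac{\log k}{(\Delta-3/2)^2+1/12}\Big)^{1/3},\qquad K_1\approx1.189 .\]
Lloyd's iterations can sometimes repair an incorrect initialization. On the paired configuration this saves at most a factor $1+3/(\Delta-1)^2$.

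\begin{theorem}\label{thm:lloyd}
Fix $\delta,\epsilon>0$ and take the paired configuration with $2+\delta\le\Delta=o(\sqrt{\log k})$. The algorithm fails with high probability if
\[c\le(1-\epsilon)K_m\Big(\frac{\log k}{(\Delta-1)^2+3}\Big)^{\theta}\ \text{ for fixed }m,\quad\text{or}\quad c\le(1-\epsilon)\frac{2\log k}{\Delta^2+4}\ \text{ for }\log k=o(m).\]
\end{theorem}

In particular, when also $\Delta\to\infty$, Theorem~\ref{thm:sharp} gives the sharp threshold for the full algorithm on this configuration.

The constant $K_m$ measures how fast seeds accumulate in a ball that already has many. To prove that it exists, we obtain a limit theorem for $k$-means++ on a general distribution $\mu$. Here the first seed has law $\mu$, and each later seed has law proportional to $d(x,S)^2d\mu(x)$.

\begin{theorem}\label{thm:ratio}
Let $\mu$ be a compactly supported probability measure on $\RR^m$ with a nonzero absolutely continuous part, of density $\rho$. Let $S^{(j)}$ be the first $j$ seeds, and let $\OPT_j=\min_{|S|=j}\int d(x,S)^2d\mu$. As $j\to\infty$,
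\[\frac1{\OPT_j}\int d(x,S^{(j)})^2\,d\mu\to R_m,\qquad\frac{|S^{(j)}\cap\Omega|}{j}\to\frac{\int_\Omega\rho^\theta}{\int\rho^\theta}\]
in probability, for every Borel set $\Omega$. The constant $R_m$ depends only on $m$. Moreover,
\[1\le R_m\le K_m^{1/\theta}=1+O\Big(\frac{\log m}m\Big),\qquad R_1=K_1^3\approx1.68 .\]
\end{theorem}

Optimal centers also have limiting density proportional to $\rho^\theta$ \cite{GL}. Thus $k$-means++ asymptotically gives each region the right share of centers, and its whole loss comes from their local arrangement. An exact formula for $K_1$ is given in \eqref{eq:K1}.

\section{From seeds to exact recovery}

We first reduce success and failure to statements about which balls contain seeds. Costs are normalized so that each ball has mass $1$. For a unit vector $v$ and $a\ge0$ we have
\begin{equation}\label{eq:cap}
\mu_i\{x:\langle x-c_i,v\rangle\ge a\}\le e^{-ma^2/2},
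\end{equation}
because a nonempty cap of this form lies in a ball of radius $\sqrt{1-a^2}$.

\begin{lemma}\label{lem:prune}
Fix the balls and $N\ge k\geq2$. There are constants $C_\delta$ and $C$ for which the following holds. Assume one of:
\begin{enumerate}
\item[(i)] $\Delta\ge4$;
\item[(ii)] $\Delta\ge2+\delta$ and $m\ge C_\delta\log N$;
\item[(iii)] $\Delta\ge5/2$ and $m\ge C\log(2q)$, where at most $q$ centers lie within distance $5$ of any center.
\end{enumerate}
Then, with probability tending to $1$ as $n\to\infty$, every set of at most $N$ data points that meets all the balls is pruned to a correct initialization, from which Lloyd's algorithm returns the planted partition.
\end{lemma}

\begin{proof}
We use only masses of half-spaces and averages of $x$, $\|x-c_i\|$ and $\langle x-c_i,v\rangle_+$, for $\|v\|\le2$, over single balls. Their empirical versions converge uniformly and our final inequalities are strict, so we may compute with the $\mu_i$.

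Let the current set $S$ meet every ball. When working in $B_i$ we put the origin at $c_i$. If $|S|>k$, some $B_i$ contains two seeds $s,s'$ with $\|s\|\ge\|s'\|$. Deleting $s$ raises the cost of $B_i$ by at most
\begin{equation}\label{eq:cheap}
\int(\|x-s'\|^2-\|x-s\|^2)_+\,d\mu_i\le\int2\langle x,s-s'\rangle_+\,d\mu_i\le\frac2{\sqrt{m+2}}.
\end{equation}

In case (i), every point is served by a seed in its own ball, so \eqref{eq:cheap} bounds the whole increase. Deleting the only seed $s$ of a ball $B_i$ costs at least
\[\int\big((3-\|x\|)^2-\|x-s\|^2\big)\,d\mu_i\ge2,\]
which is more. Hence pruning never empties a ball. The first assignment of Lloyd's algorithm is the planted one, and it does not change.

In the other two cases, pick $s_i\in S\cap B_i$ for each $i$. For $j\ne i$ put
\[H_{ij}=\{x\in B_i:d(x,S\cap B_j)^2\le\|x-s_i\|^2+\gamma\}.\]
We choose $\gamma>0$ and $\eta$ so that all row and column sums of the array $\mu_i(H_{ij})$ are at most $\eta$.

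In case (ii), take $\gamma=\delta$. If $s\in S\cap B_j$ and $\|x-s\|^2\le\|x-s_i\|^2+\delta$, then
\[\Big\langle x,\frac{s-s_i}{\|s-s_i\|}\Big\rangle\ge\frac{\|s\|^2-1-\delta}{2(\|s\|+1)}\ge\frac\delta4 .\]
By \eqref{eq:cap} we can take $\eta=N^2e^{-m\delta^2/32}$.

In case (iii), take $\gamma=1/8$. Then $H_{ij}$ is empty if $\|c_j\|>5$. If both $\langle x,c_j/\|c_j\|\rangle$ and $\langle x,-s_i\rangle$ are below $1/40$, then
\[d(x,B_j)^2>1.475^2>2.175\ge\|x-s_i\|^2+\gamma.\]
So $H_{ij}$ is covered by two caps, and we can take $\eta=2qe^{-m/3200}$.

In both cases, deleting the only seed of a ball costs at least $\gamma(1-\eta)$. The deletion in \eqref{eq:cheap} affects mass at most $\eta$ outside $B_i$, and each affected point has cost at most $4$ afterwards. For $C_\delta$ and $C$ large, $2/\sqrt{m+2}+4\eta<\gamma(1-\eta)$, so again pruning never empties a ball.

The first Lloyd cluster of $s_i$ is then $B_i$, with mass at most $\eta$ removed and mass at most $\eta$ added. The added points are within $3$ of $c_i$. So the centroid is within $4\eta/(1-\eta)$ of $c_i$, which is less than $(\Delta-2)/2$ for large constants. The second assignment is therefore the planted one, and it does not change.
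\end{proof}

\begin{lemma}\label{lem:pair}
On the paired configuration, with high probability the first $k/2$ seeds lie in different pairs. On that event, the algorithm fails if some pair ends step 1 with only one seed.
\end{lemma}

\begin{proof}
A pair has diameter at most $2\Delta$. When $r\ge1$ pairs are empty, the next seed falls in an occupied pair with probability at most $4k\Delta^2/(2rk^2\Delta^2)=2/(rk)$. The sum over $r$ tends to $0$.

Let $k\ge4$. While every pair has a seed, each point is served within its pair. Deleting the last seed of a pair costs at least $2(k^2-4)\Delta^2$, and any other deletion costs at most $8\Delta^2$. So every pair keeps a center. Lloyd's iterations then keep each center in the convex hull of its pair, and a pair with one center remains one cluster.
\end{proof}

\section{The order of the overseeding threshold}

For fixed $j$, the law of the first $j$ seeds converges weakly, as $n\to\infty$, to the law of the seeds drawn from $\nu=\sum_i\mu_i$. This follows by induction on $j$: the weight $d(x,S)^2$ is jointly continuous, and its $\nu$-integral is bounded away from $0$ for $|S|\le j$. The balls are disjoint and closed, so the law of the list of balls containing these seeds converges too. Except in Theorem~\ref{thm:order}(a), we may therefore seed from $\nu$ itself.

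Let $\nu$ now be any finite measure with compact support. Draw one seed from $\nu/\nu(\RR^m)$ at time $0$. Take a Poisson process of points $z=(y,s,u)\in\RR^m\times(0,\infty)^2$ with intensity $d\nu(y)\,ds\,du$. We call $y$ the \emph{position} of $z$, $s$ its \emph{time}, and the closed ball $B(y,\sqrt u)$ its \emph{range}. The position becomes a seed at time $s$ if and only if the range contains no earlier seed.

Let $S_t$ be the set of seeds at time $t$. New seeds arrive at rate $d(y,S_t)^2d\nu(y)$, so in order of arrival they are those of $k$-means++. We will often use the following fact:
\begin{equation}\label{eq:star}
\text{from time $s$ on, the range of $(y,s,u)$ contains a seed.}
\end{equation}
Hence $d(x,S_t)>r$ is possible only if no point of time at most $t$ has its range inside $B(x,r)$. This gives
\begin{equation}\label{eq:tail}
\PP(d(x,S_t)>r)\le\exp\Big(-t\int(r-\|x-y\|)_+^2\,d\nu(y)\Big).
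\end{equation}

The ball $B_i$ receives seeds at rate $\Phi_i(t)=\int d(x,S_t)^2d\mu_i$. This is at least $(\Delta-2)^2$ before its first seed and at most $4$ afterwards. We may also generate first seeds by independent $\mathrm{Exp}(1)$ \emph{clocks} $E_i$. In that version, an empty ball $B_i$ gets a seed, with law proportional to $d(y,S_t)^2d\mu_i(y)$, when $\int_0^t\Phi_i$ reaches $E_i$. The Poisson process is used in $B_i$ only after that. The jump rates, and hence the law of the process, are unchanged. The second seed of each pair can be given a clock in the same way.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(a) Let $\nu$ give mass $1/n$ to each data point. The probability that some ball is empty at time $L$ is at most $ke^{-(\Delta-2)^2L}\le1/k$.

Put $r=4L^{-1/(m+2)}$. The initial seed and the seeds with $u>r^2$ are pairwise more than $r$ apart. A unit ball contains at most $(1+2/r)^m\le(4/r)^m=L^\theta$ of them if $r\le2$, and at most $1\le L^\theta$ otherwise. The number of other seeds by time $L$ is bounded by a Poisson variable of mean $kLr^2=16kL^\theta$. By Chebyshev's inequality, it exceeds $19kL^\theta$ with probability at most $2/k$.

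(b) If $|S|\le ck$, then $\nu\{x:d(x,S)\le r\}\le ckr^m$. The total rate is therefore at least
\begin{equation}\label{eq:vol}
\int_0^\infty2r\,(k-ckr^m)_+\,dr=\theta kc^{-2/m}\ge\tfrac13kc^{-2/m}.
\end{equation}
By comparison with a sum of independent exponential variables, step 1 ends by time $(3+o(1))c^{1/\theta}\le(0.3+o(1))\log k/\Delta^2$ with high probability.

A pair with one seed has rate at most $3+(\Delta+1)^2\le3\Delta^2$. With high probability, the largest of the $k/2$ clocks for second seeds is $(1+o(1))\log k$. That pair has at most one seed until time $(1/3-o(1))\log k/\Delta^2$. Now apply Lemma~\ref{lem:pair}.
\end{proof}

\section{A scaling limit for $k$-means++}

At time $t$, neighboring seeds are about $t^{-1/(m+2)}$ apart. Magnifying by this scale leads to a Poisson process $\Pi$ on $\RR^m\times(0,\infty)^2$ with Lebesgue intensity. This process has no first point, so the seeding rule cannot be applied by induction on time. The fate of a point can depend on ever earlier points with ever larger ranges. We show that the rule nevertheless determines the seeds.

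\begin{definition}
A point $z\in\Pi$ is \emph{live} if its range contains the range of no earlier point. A set $A$ of live points is \emph{consistent} if each live point belongs to $A$ exactly when its range contains the position of no earlier point of $A$.
\end{definition}

By \eqref{eq:star}, only live points can become seeds in the finite process. Put
\[b=\int_{\RR^m}(1-\|y\|)_+^2\,dy=\frac{2\omega_m}{(m+1)(m+2)}.\]
By the Mecke formula, the expected number of live points per unit volume up to time $t$ is
\begin{equation}\label{eq:live}
\int_0^t\!\!\int_0^\infty\exp(-bsu^{(m+2)/2})\,du\,ds=C_mt^\theta .
\end{equation}
So almost surely each consistency condition involves finitely many points. Any finite family of these conditions can be satisfied by treating its points in order of time. By compactness, a consistent set exists.

\begin{proposition}\label{prop:unique}
Almost surely there is exactly one consistent set.
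\end{proposition}

\begin{proof}
Let $\mathcal U_R$ be the event that all consistent sets agree on the points with position in $B(0,R)$. It is measurable: a consistent set with a prescribed value at a given point exists if and only if every finite family of conditions allows that value.

The maps $(y,s,u)\mapsto(ay,a^{-m-2}s,a^2u)$ preserve the law of $\Pi$, liveness and consistency. So $\PP(\mathcal U_R)$ does not depend on $R$, and it equals the probability of the decreasing intersection $\bigcap_R\mathcal U_R$. That event is invariant under spatial translations, so by ergodicity it has probability $0$ or $1$. It remains to prove that $\PP(\mathcal U_1)>0$. We use three events that depend on disjoint time intervals.

\emph{Late times.} Put $r_j=j2^{-j/(m+2)}$ and $n_j=j^{m+3}$. Consider the following properties.
\begin{enumerate}
\item[($a_j$)] For every $x\in B(0,2)$, the ball $B(x,r_j)$ contains the range of a point with time in $(2^{j-1},2^j]$.
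\item[($b_j$)] The set $B(0,2)\times(2^j,2^{j+1}]\times(0,r_j^2)$ contains no sequence of $n_j$ points with increasing times and consecutive positions at most $r_j$ apart.
\end{enumerate}
For large $j$, a union bound over an $r_j/2$-net shows that ($a_j$) fails with probability at most $C_mr_j^{-m}\exp(-b2^{-m-3}j^{m+2})$. The expected number of sequences forbidden by ($b_j$) is at most
\[(2/r_j)^m\frac{(\omega_m2^jr_j^{m+2})^{n_j}}{n_j!}\le(2/r_j)^m(e\omega_m/j)^{n_j}.\]
Both bounds are summable in $j$, and so is $n_jr_j$. Let $\mathcal E_2$ be the event that ($a_j$) holds for all $j>J$ and ($b_j$) holds for all $j\ge J$. Fix $J$ so large that $\PP(\mathcal E_2)>0$ and $\sum_{j\ge J}n_jr_j<1$. The event $\mathcal E_2$ depends only on times after $T=2^J$.

\emph{Early times.} Let $\mathcal E_0$ be the event that, up to time $t_0$, no live point has its position in $B(0,3)$ and some point has its range inside $B(0,M)$. By \eqref{eq:live}, $\PP(\mathcal E_0)>0$ if we choose $t_0<T$ small and then $M$ large. On $\mathcal E_0$, every later live point with position in $B(0,3)$ has $\sqrt u<M+3$.

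\emph{Intermediate times.} Let $\mathcal E_1$ be the event that the points in $B(0,3)\times(t_0,T]\times(0,(M+3)^2)$ have pairwise disjoint ranges inside $B(0,3)$, and that each $B(x,r_J)$ with $x\in B(0,2)$ contains one of these ranges. This region has finite volume. It suffices that it contain one point with tiny range next to each element of a finite $r_J/2$-net of $B(0,2)$, and no other point. Hence $\PP(\mathcal E_1)>0$.

The three events are independent. Suppose that all of them occur. A live point with position in $B(0,3)$ and time at most $T$ then has no earlier live point in its range, so it belongs to every consistent set. Also, for $j\ge J$, a live point with position in $B(0,2)$ and time after $2^j$ has $\sqrt u<r_j$.

Suppose two consistent sets disagree at a point $z_0$ with position in $B(0,1)$. The set that omits $z_0$ contains an earlier point $z_1$ positioned in the range of $z_0$, and the other set must omit $z_1$. Repeating this gives disagreements $z_0,z_1,\dots$ with decreasing times.

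Follow this sequence while it stays in $B(0,2)$ at times after $T$. By ($b_j$), fewer than $n_j$ of these points have time in $(2^j,2^{j+1}]$. So the sequence leaves this region after finitely many steps, having moved a distance at most $\sum_{j\ge J}n_jr_j<1$. It thus reaches a disagreement in $B(0,2)$ at a time at most $T$, which is impossible. Hence $\mathcal U_1$ occurs.
\end{proof}

Let $A_t$ be the set of positions in the consistent set up to time $t$. By uniqueness, its law inherits the translation and scaling symmetries of $\Pi$. A set that is consistent up to time $t$ extends to all times by compactness, so $A_t$ depends only on $\Pi$ up to time $t$.

The range of a point that is not live contains the range of an earlier live point, namely the earliest point whose range it contains. So $A_t$ obeys the seeding rule at all points of $\Pi$, and \eqref{eq:star} holds for it. Define
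\[Z=d(0,A_1),\qquad\kappa_m=\EE Z^2/\theta,\qquad K_m=\kappa_m\,\omega_m^{1-\theta}.\]
Then $Z>0$ almost surely, and $\PP(Z>r)\le\exp(-br^{m+2})$ as in \eqref{eq:tail}. Integrating this tail gives $\EE Z^2\le\Gamma(2-\theta)\,b^{\theta-1}\le b^{\theta-1}$, so
\begin{equation}\label{eq:Kbound}
0<K_m\le\frac{m+2}m\Big(\frac{(m+1)(m+2)}2\Big)^{2/(m+2)}.
\end{equation}

The next result, proved in Appendix~\ref{app:lln}, transfers this limit to the finite process. The measure $\nu'$ will stand for the other $k-1$ balls.

\begin{proposition}\label{prop:lln}
Let $\mu$ and $\rho$ be as in Theorem~\ref{thm:ratio}, let $D$ be the diameter of $\operatorname{supp}\mu$, and fix $\delta>0$. Seed from $\nu=\mu+\nu'$, where $\nu'$ is zero or is a finite measure with compact support at distance at least $\delta$ from $\operatorname{supp}\mu$. For each Borel set $\Omega\subset\operatorname{supp}\mu$, as $t\to\infty$,
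\[t^{1-\theta}\int_\Omega\min\{d(x,S_t),D\}^2d\mu\to\theta\kappa_m\int_\Omega\rho^\theta,\qquad t^{-\theta}|S_t\cap\Omega|\to\kappa_m\int_\Omega\rho^\theta\]
in $L^1$, uniformly in $\nu'$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Take $\nu'=0$ and put $I=\int\rho^\theta$. By Proposition~\ref{prop:lln}, with probability tending to $1$ the $j$th seed arrives between the times $(1\pm\epsilon)(j/(\kappa_mI))^{1/\theta}$. The cost and the counts $|S_t\cap\Omega|$ are monotone in $t$. Letting $\epsilon\to0$ gives the claim about $\Omega$, and also
\[j^{2/m}\int d(x,S^{(j)})^2d\mu\to\theta(\kappa_mI)^{1/\theta}\quad\text{in probability.}\]
Zador's theorem \cite[Theorem 6.2]{GL} states that $j^{2/m}\OPT_j\to Q_mI^{1/\theta}$ for every such $\mu$, where $Q_m>0$ depends only on $m$, and $Q_1=1/12$. Hence $R_m=\theta\kappa_m^{1/\theta}/Q_m$, and clearly $R_m\ge1$.

The volume bound \eqref{eq:vol}, applied to a single ball, gives $Q_m\ge\theta\omega_m^{-2/m}$, with equality for $m=1$. So $R_m\le K_m^{1/\theta}$ and $R_1=K_1^3$. The remaining claims follow from \eqref{eq:Kbound} and Appendix~\ref{app:line}.
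\end{proof}

\section{The sharp threshold for seeding every ball}

We generate first seeds with the clocks $E_i$. Let $\tau$ be the time at which the last empty ball receives a seed. We show that $\tau/t_*\to1$ in probability, and then count the seeds drawn by that time.

In both parts of Theorem~\ref{thm:sharp} we have $\lambda_i\ge(d_i-2)^2\ge\delta^2$. For fixed $\epsilon\in(0,1/3)$, the definition of $t_*$ therefore gives
\[\sum_ie^{-(1+\epsilon)\lambda_it_*}\le e^{-\epsilon\delta^2t_*}\to0,\qquad\sum_ie^{-(1-\epsilon)\lambda_it_*}\ge e^{\epsilon\delta^2t_*}\to\infty .\]
Since the clocks are independent, with high probability
\begin{equation}\label{eq:clocks}
E_i\le(1+\epsilon)\lambda_it_*\ \text{ for all }i,\qquad E_i>(1-\epsilon)\lambda_it_*\ \text{ for some }i.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
While $B_i$ is empty, $\Phi_i\ge\lambda_i$. So \eqref{eq:clocks} gives $\tau\le(1+\epsilon)t_*$.

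For the lower bound, condition on the least index $i$ with $E_i>(1-\epsilon)\lambda_it_*$. Every other clock is then stochastically at most $\mathrm{Exp}(1)$, and the Poisson process is unaffected. The initial seed lies in $B_i$ with probability $1/k$.

There is a set $\mathcal J$ of indices other than $i$, containing a nearest neighbor of $c_i$ and of size bounded in terms of $m$ and $\epsilon$, such that
\[\int d\Big(x,\bigcup_{j\in\mathcal J}B_j\Big)^2d\mu_i\le(1+\epsilon/2)\lambda_i .\]
Indeed, if $d_i^2\le(1+\epsilon/2)(d_i-2)^2$, one nearest neighbor suffices. Otherwise $d_i$ is bounded in terms of $\epsilon$, and we take all other centers within $d_i+2$ of $c_i$.

Fix $\eta>0$ with $(\sqrt{1+\epsilon/2}+\eta/\delta)^2\le1+\epsilon$. By choosing a large constant $M$ and then a large constant $T$, we can make the probability of the following two events as close to $1$ as we like:
\begin{itemize}
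\item $E_j\le M$ for every $j\in\mathcal J$, so these balls have seeds by time $M/\delta^2$;
\item for every $j\in\mathcal J$ and $y\in B_j$, the ball $B(y,\eta)$ contains the range of a Poisson point with position in $B_j$ and time in $(M/\delta^2,T]$.
\end{itemize}
On these events, \eqref{eq:star} gives $\Phi_i(t)\le(1+\epsilon)\lambda_i$ for $t\ge T$.

To control earlier times, let $j\in\mathcal J$ be the nearest neighbor. Translating $B_j$ onto $B_i$ shows that $\Phi_i\le2\Phi_j+2d_i^2$. Also $\int_0^T\Phi_j\le M+4T$ and $d_i^2\le(1+2/\delta)^2\lambda_i$. Therefore
\begin{equation}\label{eq:hazard}
\int_0^t\Phi_i\le\lambda_i\big(C+(1+\epsilon)t\big),
\end{equation}
with $C$ independent of $k$. At $t=(1-3\epsilon)t_*$, the right side is less than $E_i$ for large $k$. So $B_i$ is still empty at that time, and $\tau/t_*\to1$ in probability.

Apply Proposition~\ref{prop:lln} to each ball, where $\int\rho^\theta=\omega_m^{1-\theta}$. By uniformity, $|S_t|/(kt^\theta)\to K_m$ in $L^1$ at the times $t=(1\pm3\epsilon)t_*$. Since $k\cov=|S_\tau|$ and $\epsilon$ is arbitrary, the result follows.
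\end{proof}

In high dimension, additional seeds barely lower the rate of a ball.

\begin{lemma}\label{lem:high}
Let $\log k=o(m)$. With high probability, uniformly in $i$ and in all $t$ with $|S_t|\le k^2$,
\[\Phi_i(t)=(1+o(1))\Big(2+\min_{j:\,S_t\cap B_j\ne\emptyset}\|c_i-c_j\|^2\Big).\]
\end{lemma}

\begin{proof}
Choose $a\to0$ with $ma^2/\log k\to\infty$. Let $V$ be a set of at most $k^2$ vectors, and let $x$ be uniform in the unit ball. By \eqref{eq:cap}, except with probability at most $2k^2e^{-ma^2/2}+(1-a)^m=o(k^{-2})$, we have $\|x\|\ge1-a$ and $|\langle x,v\rangle|\le a\|v\|$ for all $v\in V$. In that case
\begin{equation}\label{eq:orth}
\big|\,\|x-v\|^2-(1+\|v\|^2)\big|\le3a(1+\|v\|^2)\qquad\text{for all }v\in V.
\end{equation}
Take $V=S_t-c_i$. Since $d(y,S_t)^2\le2(1+d(c_i,S_t)^2)$ on all of $B_i$, we get
\[\Phi_i(t)=(1+o(1))(1+d(c_i,S_t)^2).\]
In particular, given the past and given that the next seed falls in $B_j$, its density with respect to $\mu_j$ is at most $3$.

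Now apply \eqref{eq:orth} with $V=\{c_i-c_j:1\le i\le k\}$ and take a union bound over the first $k^2$ seeds. With high probability, each such seed $s\in B_j$ satisfies $\|s-c_i\|^2=(1+o(1))(1+\|c_i-c_j\|^2)$ for all $i$. Substituting this in the formula for $\Phi_i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Here $t_*\le\frac16\log k$, and an occupied ball has rate at most $4$. So with high probability there are fewer than $k^2$ seeds at time $2t_*$, and Lemma~\ref{lem:high} applies until then.

It gives $\Phi_i\ge(1-o(1))\lambda_i$ while $B_i$ is empty, so $\tau\le(1+2\epsilon)t_*$ by \eqref{eq:clocks}. It also gives $\Phi_i\le(1+o(1))\lambda_i$ once a nearest neighbor $B_j$ has a seed. Hence the derivation of \eqref{eq:hazard} applies with $\mathcal J=\{j\}$ and $T=M/\delta^2$, using only the event $E_j\le M$. Thus $\tau/t_*\to1$ in probability.

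Each occupied ball has rate $2+o(1)$. The total time that the balls spend empty has expectation at most $k/\delta^2=o(kt_*)$. So with high probability $|S_t|=(2+o(1))kt$ at the times $t=(1\pm3\epsilon)t_*$, and the result follows.
\end{proof}

\section{What Lloyd's iterations cannot repair}

\begin{proof}[Proof of Theorem~\ref{thm:lloyd}]
Fix a small $\epsilon'>0$, and give the second seed of each pair a clock.

Let $m$ be fixed and put $\lambda'=(\Delta-1)^2+3$. Suppose the only seed of a pair is within $\eta$ of the point of its ball closest to the other center. For $\eta$ small in terms of $\epsilon'$, the pair then has rate at most
\[3+(\Delta-1+\eta)^2\le(1+\epsilon')\lambda'.\]
Over an empty pair, $d(y,S_t)^2$ varies by a factor at most $(1+2/k)^2$. So, given the past, the first seed of the pair lands in such a position with probability at least some $p=p(m,\eta)>0$.

Reveal the clock of each pair when its first seed arrives. Given everything revealed before, the pair has both such a position and a clock above $(1-\epsilon')\log k$ with probability at least $pk^{\epsilon'-1}$. With high probability, this happens for one of the $k/2$ pairs. That pair has at most one seed until time
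\[t=\frac{(1-\epsilon')\log k}{(1+\epsilon')\lambda'}.\]
As $t\to\infty$, Proposition~\ref{prop:lln} gives $|S_t|=(K_m+o(1))kt^\theta$ with high probability. This exceeds $\lceil ck\rceil$ if $\epsilon'$ is small, so Lemma~\ref{lem:pair} applies.

If $\log k=o(m)$, put $\lambda'=\Delta^2+4$. By Lemma~\ref{lem:high}, every pair with one seed has rate $(1+o(1))\lambda'$. With high probability, the pair with the largest clock has at most one seed until the time $t$ defined above. By then $|S_t|=(2+o(1))kt$, as in the proof of Theorem~\ref{thm:sharp}(b). We conclude in the same way.
\end{proof}

\section{Conclusions and future work}

The last empty ball waits for a time of order $\log k/\Delta^2$. Meanwhile the occupied balls fill up and draw seeds more and more slowly, so that each holds about $t^{m/(m+2)}$ seeds at time $t$. These two facts explain both why constant overseeding fails and why, in fixed dimension, less than a factor $\log k$ suffices.

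Several questions remain. For bounded $\Delta$, we locate the threshold of the full algorithm on the paired configuration only within a factor $1+3/(\Delta-1)^2$. Closing this gap requires knowing which seeds survive pruning next to an empty ball. Lemma~\ref{lem:prune} does not cover $\Delta<4$ in low dimension. We have not determined the leading constant between the two regimes of Theorem~\ref{thm:sharp}, nor how large $n$ must be. Finally, it would be interesting to compute $R_2$ and to decide whether $R_m$ decreases with $m$.

\appendix

\section{Proof of Proposition~\ref{prop:lln}}\label{app:lln}

It suffices to prove convergence along an arbitrary sequence of times $t\to\infty$, with $\nu'$ depending on $t$. No constant below depends on $\nu'$. Put
\[W_t(x)=t^{1/(m+2)}\min\{d(x,S_t),D\}.\]

\medskip\noindent\textbf{Step 1: the local limit.}
Call $x$ \emph{regular} if $\rho(x)>0$ and the total variation of $\mu-\rho(x)\,dy$ on $B(x,r)$ is $o(r^m)$ as $r\to0$. Lebesgue-almost every $x$ with $\rho(x)>0$ is regular. Fix a regular $x$. Then $\mu(B(x,r))/r^m$ is bounded above and away from $0$ for $0<r\le D$, so \eqref{eq:tail} gives
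\begin{equation}\label{eq:point}
\EE\min\{d(x,S_s),D\}^2\le C_xs^{\theta-1}\qquad\text{for all }s>0.
\end{equation}

Let $\ell=(\rho(x)t)^{-1/(m+2)}$. Let $\Pi_t$ be the image of the Poisson process under
\[(y,s,u)\mapsto((y-x)/\ell,\ s/t,\ u/\ell^2).\]
Its intensity converges to Lebesgue measure in total variation on bounded sets. We can therefore couple the $\Pi_t$ with one copy of $\Pi$ so that, on each bounded set, $\Pi_t=\Pi$ with probability tending to $1$.

In rescaled coordinates, let the \emph{$R$-window} consist of the points with position in $B(0,R)$ and time at most $R$, with $u$ arbitrary. We claim that, with probability tending to $1$,
\begin{enumerate}
\item[(1)] every live point of $\Pi$ in the $R$-window belongs to $\Pi_t$;
\item[(2)] every seed in the $R$-window is a live point of $\Pi$.
\end{enumerate}
Statement (1) holds because the window contains finitely many live points.

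For (2), we first exclude very early seeds. The first seed in $\operatorname{supp}\mu$ has law at most $(1+D/\delta)^2\mu$, so it lies in $B(x,R\ell)$ with probability $o(1)$. By \eqref{eq:point}, for $\epsilon\le1$ the expected number of further seeds in $B(x,R\ell)$ by time $\epsilon t$ is at most
\[\mu(B(x,R\ell))\int_0^{\epsilon t}\big(2C_xs^{\theta-1}+2R^2\ell^2\big)\,ds\le C_{x,R}\,\epsilon^\theta .\]
Given $\epsilon$, choose $M$ so that, with probability at least $1-\epsilon$, some point of $\Pi$ with time at most $\epsilon$ has its range in $B(0,M)$. If that point belongs to $\Pi_t$, then by \eqref{eq:star} all later seeds in the window have $\sqrt u<R+M$. These seeds are live in $\Pi_t$, and their liveness is decided in a fixed bounded set. So (2) fails with probability at most $C_{x,R}\epsilon^\theta+\epsilon+o(1)$. Letting $\epsilon\to0$ proves the claim.

By the Borel--Cantelli lemma, every subsequence has a further subsequence along which, almost surely, (1) and (2) eventually hold for each $R$. Along it, the seeds eventually satisfy the consistency condition at each live point of $\Pi$. So every limit point of their indicator function on the live points is a consistent set.

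By compactness and Proposition~\ref{prop:unique}, the seeds in each window eventually coincide with the unique consistent set. Hence
\[W_t(x)\to\rho(x)^{-1/(m+2)}Z\quad\text{in probability}\]
under the coupling. Two distinct regular points have disjoint neighborhoods, so they can be coupled with independent copies of $\Pi$. The two values of $W_t$ therefore converge jointly to independent limits.

At almost every $x$ for the singular part of $\mu$, we have $\mu(B(x,r))/r^m\to\infty$ as $r\to0$. There $W_t(x)\to0$ in probability, by \eqref{eq:tail}.

\medskip\noindent\textbf{Step 2: the cost.}
For $r\le D$, partition $\operatorname{supp}\mu$ into at most $Cr^{-m}$ sets $Q$ of diameter at most $r/2$. By \eqref{eq:tail},
\[\int\PP(d(x,S_t)>r)\,d\mu(x)\le\sum_Q\mu(Q)e^{-tr^2\mu(Q)/4}\le\frac{4C}{tr^{m+2}}.\]
Thus $(\mu\otimes\PP)(W_t>w)\le4Cw^{-m-2}$, and the variables $W_t^2$ are uniformly integrable for $\mu\otimes\PP$.

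By Step 1 and bounded convergence, for each $M$ the variable $\int_\Omega\min\{W_t^2,M\}\,d\mu$ has variance tending to $0$. Its mean tends to $\int_\Omega\EE\min\{\rho^{\theta-1}Z^2,M\}\,\rho\,dx$. Letting $M\to\infty$ gives
\[\int_\Omega W_t^2\,d\mu\to\EE Z^2\int_\Omega\rho^\theta\quad\text{in }L^1.\]
This is the first assertion.

\medskip\noindent\textbf{Step 3: the number of seeds.}
Let $F(s)=\int_\Omega\min\{d(x,S_s),D\}^2d\mu$, and let $\sigma$ be the time of the first seed in $\operatorname{supp}\mu$. After $\sigma$, seeds arrive in $\Omega$ at rate $F(s)$. Before $\sigma$, $F(s)$ is at most the arrival rate of that first seed, so $\EE\int_0^\sigma F\le1$. The variance identity for a compensated counting process now gives
\[\EE\Big|\,|S_t\cap\Omega|-\int_0^tF\Big|\le2+\Big(\EE\int_0^tF\Big)^{1/2}.\]
The convergence in Step 2 is uniform in $\nu'$, and $F\le D^2$. Integrating over $s$ therefore shows that $t^{-\theta}\int_0^tF\to\kappa_m\int_\Omega\rho^\theta$ in $L^1$, uniformly in $\nu'$. The error above is $O(t^{\theta/2})$, which proves the second assertion. \qed

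\section{The constant on the line}\label{app:line}

Let $m=1$, and let $G_t$ be the length of the gap of $A_t$ that contains $0$. By stationarity and the tail bound for $Z$, all positive moments of $G_t$ are finite. Put $M(p)=\EE G_{12}^p$. Scaling gives $\EE G_t^p=M(p)(t/12)^{-p/3}$.

A gap of length $g$ receives a seed at rate $\int_0^g\min\{y,g-y\}^2dy=g^3/12$. The seed cuts it at a fraction $V$ with density $12\min\{v,1-v\}^2$. Direct integration gives
\[\psi(p):=1-2\EE V^p=1-\frac{48-12(p+3)2^{-p}}{(p+1)(p+2)(p+3)},\qquad\psi(1)=0,\quad\psi'(1)=\frac43-\log2 .\]
By stationarity, given $G_t$ the origin is uniform in its gap. So it falls in each piece with probability proportional to the length of that piece. For $p>0$ this gives
\[\frac d{dt}\EE G_t^p=-\frac{\psi(p+1)}{12}\,\EE G_t^{p+3},\qquad\text{and hence}\qquad M(p+3)=\frac{p}{3\psi(p+1)}M(p).\]
Letting $p\to0$ gives $M(3)=1/(3\psi'(1))$.

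The function $M$ is log-convex, so $M(p+1)/M(p)$ is nondecreasing. By the recursion, the product of three consecutive such ratios is asymptotic to $p/3$. Hence $M(p+1)/M(p)\sim(p/3)^{1/3}$ as $p\to\infty$. The recursion also gives
\[\frac{M(3N+3)}{M(3N+2)}=\frac{M(3)}{M(2)}\prod_{j=1}^N\frac j{j-1/3}\cdot\frac{\psi(3j)}{\psi(3j+1)} .\]
The left side is asymptotic to $N^{1/3}$, and $\prod_{j\le N}j/(j-1/3)\sim\Gamma(2/3)N^{1/3}$. Therefore
\[M(2)=M(3)\,\Gamma(2/3)\prod_{j\ge1}\frac{\psi(3j)}{\psi(3j+1)}.\]
Finally, $\EE Z^2=\EE G_1^2/12=12^{-1/3}M(2)$ and $K_1=3\cdot2^{2/3}\,\EE Z^2$. We obtain
\begin{equation}\label{eq:K1}
K_1=\frac{\Gamma(2/3)}{3^{1/3}\,(4/3-\log2)}\prod_{j=1}^\infty\frac{\psi(3j)}{\psi(3j+1)} .
\end{equation}
The factors are $1-O(j^{-4})$ and their product is approximately $0.8106$. This gives $K_1\approx1.189$ and $R_1=K_1^3\approx1.68$.

\end{document}
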